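\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\indic}{\mathbf{1}}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A sharp McDiarmid inequality for functions with bounded differences on a subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a function of $n$ independent variables have bounded differences on a set of probability $1-p$, and be arbitrary elsewhere. We show that it can be given bounded differences everywhere, with the same constants, by changing it on a set of probability at most $p+4p\sqrt n$. We obtain McDiarmid's inequality around a conditional expectation, with the original exponent, no shift, and an additive term of order $p+p\sqrt{n/\log(1/(p\sqrt n))}$. Both estimates are optimal up to absolute constants. This corrects an inequality of Combes, whose proof needs a stronger Lipschitz assumption. Under that assumption we remove the shift from his bound at a cost of $o(p)$. The results carry over to products of metric spaces.
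\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ have independent entries and law $\mu=\mu_1\otimes\dots\otimes\mu_n$ on a product $\XX=\XX_1\times\dots\times\XX_n$ of Polish spaces. All sets and functions are Borel. Two points are \emph{$i$-neighbours} if they differ in the $i$-th entry and in no other. For a nonzero $c\in[0,\infty)^n$ we write
$$
\|c\|^2=\sum_{i=1}^n c_i^2,\qquad \bar c=\sum_{i=1}^n c_i,\qquad d_c(x,y)=\sum_{i=1}^n c_i\indic\{x_i\ne y_i\}.
$$

\begin{definition}[bounded differences]
A function $f:\XX\to\RR$ has $c$-bounded differences on $\YY\subset\XX$ if $|f(x)-f(y)|\le c_i$ for every $i$ and all $i$-neighbours $x,y\in\YY$. It is $d_c$-Lipschitz on $\YY$ if $|f(x)-f(y)|\le d_c(x,y)$ for all $x,y\in\YY$.
\end{definition}

For $\YY=\XX$ the two notions coincide, and they imply subgaussian concentration.

\begin{proposition}[McDiarmid \cite{mcdiarmid}]\label{prop:mcd}
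Let $g$ have $c$-bounded differences on $\XX$. Then $\EE[e^{t(g(X)-\EE[g(X)])}]\le e^{t^2\|c\|^2/8}$ for all $t\in\RR$, and hence for all $\epsilon\ge0$
$$
\PP[g(X)-\EE[g(X)]\ge\epsilon]\le\exp\left(-\frac{2\epsilon^2}{\|c\|^2}\right).
$$
\end{proposition}

We ask what remains of this when $f$ has $c$-bounded differences on a set $\YY$ of which only
$$p=\PP[X\notin\YY]$$
is known. The answer proposed by Combes \cite[Proposition 2]{combes} is
\begin{equation}\label{eq:combes}
\PP\big[f(X)-\EE[f(X)|X\in\YY]\ge\epsilon+p\bar c\big]\le p+\exp\left(-\frac{2\epsilon^2}{\|c\|^2}\right).
\end{equation}
His proof is correct for functions that are $d_c$-Lipschitz on $\YY$. It treats this property as equivalent to bounded differences on $\YY$, but the paths between two points of $\YY$ may all leave $\YY$. Under the weaker assumption \eqref{eq:combes} is in fact false. For $x\in\{0,1\}^n$ write $|x|=\sum_i x_i$.

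\begin{example}\label{ex:layer}
Let $X$ be uniform on $\{0,1\}^n$ with $n\ge100$ even, let $\YY=\{|x|\ne n/2\}$ and let $f(x)=\indic\{|x|>n/2\}$. Then $p\le0.1$, $\EE[f(X)|X\in\YY]=1/2$, and $f$ has $c$-bounded differences on $\YY$ for every $c$. For $c_i=1/n$ and $\epsilon=0.4$, the left side of \eqref{eq:combes} is at least $0.45$ and the right side is at most $0.1+e^{-32}$.
\end{example}

So a set of probability about $n^{-1/2}$ can destroy concentration. We show that a set of much smaller probability cannot, whatever the law of the entries, and we find the order of the best additive term as a function of $n$ and $p$.

\section{Related work}

Differences that are small with high probability were studied by Kutin \cite{kutin} and Warnke \cite{warnke}, who both assume a second, worst-case bound on the differences. The closest statement is \cite[Theorem 9]{warnke}. Its exceptional probability is $p\sum_i\gamma_i^{-1}\ge np$, where the $\gamma_i\in(0,1]$ are parameters. It also enlarges each $c_i$ by an amount that grows with the worst-case bound and with the inverse of the smallest atom of $\mu_i$. Our bounds involve neither quantity, and have $\sqrt n$ in place of $n$. On the other hand, Warnke's exceptional event does not depend on $f$, whereas ours does. Other extensions allow unbounded differences under tail or moment assumptions \cite{kontorovich,maurer,birrell,eshima}. We assume nothing about $f$ outside $\YY$.

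More is known for functions that are Lipschitz on $\YY$. The Wasserstein refinement in \cite{combes}, together with Marton's transport inequality \cite{marton}, reduces the shift $p\bar c$ to order $\|c\|p\sqrt{\log(1/p)}$. Bobkov, Nayar and Tetali \cite{bnt} obtain concentration around the conditional expectation with no shift, but lose a constant factor in the exponent.

The extension problem behind our result also occurs in property testing, where $\XX\setminus\YY$ is a set of erased points. For bounded derivative conditions on a grid with the uniform measure, the line tester of Dixit, Raskhodnikova, Thakurta and Varma \cite{dixit}, built on \cite{cdjs}, implies that a function with no violation along lines can be repaired on a fraction $O(np)$ of the points. They also give an example for monotonicity, of the same kind as Example~\ref{ex:layer}, where order $p\sqrt n$ is needed. For monotonicity on the uniform cube, a matching upper bound follows from the directed isoperimetric inequalities of \cite{kms,prw,bkr}. For functions that are locally constant on $\YY$, the question is one of classical vertex isoperimetry \cite{talagrand,bg}. We are not aware of an earlier bound of order $p\sqrt n$ for repairing bounded differences, even on the cube.

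\section{Sharp McDiarmid Inequality on a Subset}

\subsection{Statement}

Our main result is the following.

\begin{proposition}\label{prop:main}
There is an absolute constant $C$ with the following property. Let $f$ have $c$-bounded differences on $\YY$, with $0<p\sqrt n\le1/30$. Then there is a set $\ZZ\subset\YY$ with $\PP[X\in\YY\setminus\ZZ]\le4p\sqrt n$ such that $m=\EE[f(X)|X\in\ZZ]$ satisfies, for both signs and all $\epsilon\ge0$,
$$
\PP\big[\pm(f(X)-m)\ge\epsilon\big]\le p+Cp\sqrt{\frac{n}{\log\frac1{p\sqrt n}}}+\exp\left(-\frac{2\epsilon^2}{\|c\|^2}\right).
$$
\end{proposition}

It comes from an extension result in which the constants $c_i$ are preserved exactly.

\begin{proposition}\label{prop:ext}
Let $f$ have $c$-bounded differences on $\YY$. Let $K\ge1$ satisfy $5Kp\sqrt n<1$, and put $a=\max(1,\log K)$. There is a function $g$ with $c$-bounded differences on $\XX$ such that
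$$
\sqrt a\;\mu(\YY\cap\{f>g\})+\frac1K\,\mu(\YY\cap\{f<g\})\le4p\sqrt n .
$$
In particular, for $K=1$ we have $\PP[f(X)\ne g(X)]\le p+4p\sqrt n$.
\end{proposition}

In the Lipschitz case, where \eqref{eq:combes} is valid, its shift can be removed. For $0<r\le1/2$ put
$$\delta(r)=\frac{r}{1-r}\sqrt{2\log(1/r)}.$$

\begin{proposition}\label{prop:lip}
Let $f$ be $d_c$-Lipschitz on $\YY$, with $0<p\le1/2$. Then for all $\epsilon\ge0$
$$
\PP\big[f(X)-\EE[f(X)|X\in\YY]\ge\epsilon\big]\le p+2\delta(p)^{3/2}+\exp\left(-\frac{2\epsilon^2}{\|c\|^2}\right).
$$
\end{proposition}

We add a few comments.
\begin{itemize}
\item[(i)] The additive term in Proposition~\ref{prop:main} and the case $K=1$ of Proposition~\ref{prop:ext} are optimal up to absolute constants (Section~\ref{sec:opt}). The additive term is $O(p)$ when $p$ is exponentially small in $n$.

\item[(ii)] With $K=1$, every tail bound for functions with bounded differences passes to $f$ at a cost of $p+4p\sqrt n$. For instance, with explicit constants,
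\begin{equation}\label{eq:explicit}
\PP\big[\pm(f(X)-\EE[g(X)])\ge\epsilon\big]\le p+4p\sqrt n+\exp\left(-\frac{2\epsilon^2}{\|c\|^2}\right).
\end{equation}

\item[(iii)] The centre $m$ can be located without knowing $\ZZ$. It is within $\|c\|$ of every median of $f(X)$, as we check after the proof of Proposition~\ref{prop:main}. If $f(\YY)$ lies in an interval of length $B$, then
$$|m-\EE[f(X)|X\in\YY]|\le B\,\PP[X\notin\ZZ|X\in\YY]\le5Bp\sqrt n.$$

\item[(iv)] One cannot take $\ZZ=\YY$, even for exponentially small $p$. If the $n$ neighbours of one vertex are removed from the uniform cube, then $p=n2^{-n}$. The value of $f$ at that vertex is unconstrained, and so is $\EE[f(X)|X\in\YY]$.

\item[(v)] In Proposition~\ref{prop:lip} the term $2\delta(p)^{3/2}$ is $o(p)$ and does not depend on $n$. For equal $c_i$, the shift that it replaces is $p\sqrt n$ times the fluctuation scale $\|c\|$.
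\end{itemize}

To construct $g$, we fit a Lipschitz function to $f$ in a weighted $L^1$ sense and study the graph of constraints that the best fit makes tight. Several ingredients are borrowed. Such a fit is dual to a weighted matching of violated pairs, as used by Chakrabarty and Seshadhri \cite{cs13}, and our balance between a growth estimate and a coordinatewise estimate is modelled on their separation of short and long pairs in \cite{cs16}. The growth estimate adapts the degree counting of Pl\"unnecke \cite{plunnecke} and of Lehman and Ron \cite{lehman}, with an extremal set chosen in the manner of Petridis \cite{petridis}. The last step uses McShane's formula \cite{mcshane}, as in \cite{combes}.

\subsection{Proof}

We first treat finite spaces. We allow general distances on the factors, for later use in Section~\ref{sec:metric}.

\begin{lemma}\label{lem:finite}
Let each $\XX_i$ be finite, with points of positive mass and a pseudometric $d_i$. Let $f:\YY\to\RR$ satisfy $|f(x)-f(y)|\le d_i(x_i,y_i)$ for every $i$ and all $i$-neighbours $x,y\in\YY$. Let $\eta>0$, $K\ge1$ and $a=\max(1,\log K)$. There is $g:\XX\to\RR$ with $|g(x)-g(y)|\le\sum_i d_i(x_i,y_i)+n\eta$ for all $x,y$, and
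$$
\mu(\YY\cap\{f>g\})\le2p\sqrt{n/a},\qquad \mu(\YY\cap\{f<g\})\le2Kp\sqrt n.
$$
\end{lemma}

\begin{proof}
Until the end of the proof, $\alpha,\beta,a$ are arbitrary positive numbers and $\lambda=\sqrt{n/a}$.

\medskip\noindent\emph{Step 1: the best fit.}
Let $g:\XX\to\RR$ minimize
$$
J(g)=\int_\YY\big(\alpha(f-g)_++\beta(g-f)_+\big)\,d\mu
$$
subject to $g(x)-g(y)\le d_i(x_i,y_i)+\eta$ for every $i$ and all $i$-neighbours $x,y\in\XX$. This is a feasible linear program bounded from below, so the minimum is attained. Changing one entry at a time gives the required bound on $|g(x)-g(y)|$.

Draw an arrow $x\to_i y$ when $x,y$ are $i$-neighbours and $g(x)-g(y)=d_i(x_i,y_i)+\eta$. We call $x$ its tail and $y$ its head. Put $h=f-g$ on $\YY$ and $S=\{x\in\YY:h(x)>0\}$. Arrows have two properties.
\begin{itemize}
\item[(A)] If $x\to_i y$ and $x,y\in\YY$, then $h(y)\ge h(x)+\eta$.
\item[(B)] If $x\to_i y\to_j z$, then $i\ne j$ and $x\to_j y'\to_i z$, where $y'$ is $x$ with its $j$-th entry replaced by $z_j$.
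\end{itemize}
Property (A) is the assumption on $f$. In (B), $i=j$ would give $g(x)-g(z)\ge d_i(x_i,z_i)+2\eta$, which is impossible. For $i\ne j$, the constraints on $(x,y')$ and $(y',z)$ add up to an equality, so both are tight.

If $\psi:\XX\to\RR$ is nondecreasing along arrows, then $g+t\psi$ is feasible for small $t>0$. The right derivative of $J(g+t\psi)$ at $t=0$ is therefore nonnegative:
\begin{equation}\label{eq:first}
J'(\psi):=-\alpha\int_{\{h>0\}}\psi\,d\mu+\beta\int_{\{h<0\}}\psi\,d\mu+\int_{\{h=0\}}\max(-\alpha\psi,\beta\psi)\,d\mu\ \ge\ 0 .
\end{equation}
The three sets here are subsets of $\YY$. The functional $J'$ is defined for all $\psi$, and it is subadditive and positively homogeneous. Steps 2 and 3 build a suitable $\psi$.

\medskip\noindent\emph{Step 2: a subset of $S$ that grows slowly.}
For $A\subset\XX$, let $\partial A$ be the set of points outside $A$ that receive an arrow from $A$. By (A), $\partial S$ is disjoint from $\YY$. Choose $A\subset S$ minimizing $\lambda\mu(\partial A)+\mu(S\setminus A)$. Comparison with $S$ gives
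\begin{equation}\label{eq:A}
\lambda\mu(\partial A)+\mu(S\setminus A)\le\lambda p.
\end{equation}
Let $k(x)\in\{0,1,\dots,\infty\}$ be the least number of arrows in a directed path from $A$ to $x$, and let $A_k=\{x:k(x)=k\}$. Thus $A_0=A$ and $A_1=\partial A$. For $V\subset A_k$ with $1\le k<\infty$, let $N(V)$ be the set of points of $A_{k-1}$ that send an arrow into $V$. With $\gamma=1+1/\lambda$, we prove by induction on $k$ that
\begin{equation}\label{eq:growth}
\mu(V)\le\gamma\,\mu(N(V))\qquad\text{for all }V\subset A_k .
\end{equation}

For $k=1$, put $U=N(V)$. Then $\partial(A\setminus U)\subset(\partial A\setminus V)\cup U$, so the minimality of $A$ gives $0\le\lambda(\mu(U)-\mu(V))+\mu(U)$. This is \eqref{eq:growth}.

Assume \eqref{eq:growth} for $k$, and suppose that $A_{k+1}$ is not empty. Choose a nonempty $W\subset A_{k+1}$ maximizing $\rho=\mu(W)/\mu(N(W))$. We must show that $\rho\le\gamma$. Put $V=N(W)$ and $U=N(V)$. For $V'\subset V$, let $W'$ be the set of points of $W$ that receive an arrow from $V'$. Since $N(W\setminus W')\subset V\setminus V'$, maximality gives $\mu(W\setminus W')\le\rho\,\mu(V\setminus V')$. Subtracting this from $\mu(W)=\rho\,\mu(V)$ yields
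\begin{equation}\label{eq:hall}
\mu(W')\ge\rho\,\mu(V').
\end{equation}

Keep only the arrows from $U$ to $V$ and from $V$ to $W$. Give an arrow $x\to_i y$ the weight $\mu(x)\mu_i(y_i)=\mu(y)\mu_i(x_i)$, and let $E_1>0$ and $E_2$ be the total weights of the two families. Summing over the kept arrows, define
$$
\deg^+(x)=\sum_{i,y\,:\,x\to_i y}\mu_i(y_i),\qquad \deg^-(y)=\sum_{i,x\,:\,x\to_i y}\mu_i(x_i).
$$
Consider $u\to_i v\to_j w$ with $(u,v,w)\in U\times V\times W$. Property (B) gives $u\to_j v'\to_i w$, with $v'_j=w_j$ and $v'_i=u_i$. Necessarily $v'\in A_k$, so $v'\in N(W)=V$. For fixed $(u,v)$ the map $w\mapsto v'$ is injective, and so is $u\mapsto v'$ for fixed $(v,w)$. Hence, for all kept arrows $u\to v$ and $v\to w$,
$$
\deg^+(u)\ge\deg^+(v),\qquad \deg^-(w)\ge\deg^-(v).
$$
Now apply \eqref{eq:growth} to $\{v\in V:\deg^+(v)>t\}$ and \eqref{eq:hall} to $\{v\in V:\deg^-(v)>t\}$, and integrate over $t>0$:
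\begin{align*}
E_2&=\int_V\deg^+d\mu\le\gamma\int_U\deg^+d\mu=\gamma E_1,\\
\rho E_1&=\rho\int_V\deg^-d\mu\le\int_W\deg^-d\mu=E_2 .
\end{align*}
So $\rho\le\gamma$, which completes the induction.

It follows that $\mu(A_k)\le e^{(k-1)/\lambda}\mu(\partial A)$ for $k\ge1$. Define
$$\phi(x)=\Big(1-\frac{k(x)}{a\lambda}\Big)_+,\qquad \omega=\frac{e^a-1-a}{a}.$$
The function $\phi$ equals $1$ on $A$ and decreases by at most $1/(a\lambda)$ along any arrow. Moreover
$$
\int_{\XX\setminus A}\phi\,d\mu\le\mu(\partial A)\int_0^{a\lambda}\Big(1-\frac{t}{a\lambda}\Big)e^{t/\lambda}\,dt=\omega\lambda\,\mu(\partial A).
$$
As $A\subset S$ and $\phi\ge0$, we obtain
\begin{equation}\label{eq:phi}
J'(\phi)\le-\alpha\mu(A)+\beta\omega\lambda\,\mu(\partial A).
\end{equation}

\medskip\noindent\emph{Step 3: a correction in each coordinate.}
Fix $i$. Let $\xi_i$ minimize $\int\xi^2d\mu$ among the functions $\xi:\XX\to\RR$ with
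\begin{equation}\label{eq:xi}
\xi(y)\ge\xi(x)+1\qquad\text{whenever }x\to_i y .
\end{equation}
By (B), no point is both a tail and a head of $i$-arrows. So \eqref{eq:xi} is feasible, and the minimizer is unique by strict convexity. Truncating $\xi$ to $[-1,0]$ at tails of $i$-arrows, to $[0,1]$ at their heads, and to $0$ elsewhere preserves \eqref{eq:xi} and does not increase $|\xi|$. Hence $\xi_i$ already takes its values in these ranges.

We claim that $\xi_i(x)\le\xi_i(y)$ whenever $x\to_j y$ with $j\ne i$. For $b\in\XX_i$, let $x^b,y^b$ be $x,y$ with the $i$-th entry replaced by $b$. Put
$$u(b)=\xi_i(x^b),\qquad v(b)=\xi_i(y^b),\qquad I=\{b:x^b\to_j y^b\}.$$
Let $(\tilde u,\tilde v)$ equal $(\min(u,v),\max(u,v))$ on $I$ and $(u,v)$ off $I$. Replace $u,v$ by $\tilde u,\tilde v$ on these two lines. We check that \eqref{eq:xi} still holds.
\begin{itemize}
\item Let $x^b\to_i x^{b'}$. If $b'\notin I$, then $\tilde u(b')=u(b')\ge u(b)+1\ge\tilde u(b)+1$. If $b'\in I$, then (B) applied to $x^b\to_i x^{b'}\to_j y^{b'}$ gives $b\in I$ and $y^b\to_i y^{b'}$. Both $u$ and $v$ then increase by at least $1$ from $b$ to $b'$, and so does their minimum.
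\item Let $y^b\to_i y^{b'}$. If $b\notin I$, then $\tilde v(b')\ge v(b')\ge v(b)+1=\tilde v(b)+1$. If $b\in I$, then (B) applied to $x^b\to_j y^b\to_i y^{b'}$ gives $b'\in I$ and $x^b\to_i x^{b'}$, and we argue in the same way with the maximum.
\end{itemize}
The problem defining $\xi_i$ splits over the lines in direction $i$. Since $\mu$ is a product measure, the objective on each line is a positive multiple of the squared $L^2(\mu_i)$ norm. So the norms of $\tilde u$ and $\tilde v$ are at least those of $u$ and $v$. As $\tilde u^2+\tilde v^2=u^2+v^2$, both comparisons are equalities, and uniqueness gives $\tilde u=u$. Since $x_i\in I$, the claim follows.

Next we show that
\begin{equation}\label{eq:cost}
J'(\xi_i)\le\max(\alpha,\beta)\,p .
\end{equation}
Define $s:\XX\to\RR$ as follows. At a tail $x$ of an $i$-arrow, $s(x)=-\alpha$ if $x\in\YY$ and $h(x)\ge0$, and $s(x)=\beta$ otherwise. At a head $y$ of an $i$-arrow, $s(y)=\beta$ if $y\in\YY$ and $h(y)\le0$, and $s(y)=-\alpha$ otherwise. Elsewhere $s=0$. The signs of $\xi_i$ show that $J'(\xi_i)=\int_\YY s\xi_i\,d\mu$.

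An arrow $x\to_i y$ with $s(x)<s(y)$ would have $x,y\in\YY$ and $h(x)\ge0\ge h(y)$, against (A). Therefore $\xi_i-ts$ satisfies \eqref{eq:xi} for all $t\ge0$, and the minimality of $\xi_i$ gives $\int_\XX s\xi_i\,d\mu\le0$. Thus $J'(\xi_i)\le\int_{\XX\setminus\YY}|s\xi_i|\,d\mu$, which proves \eqref{eq:cost}.

\medskip\noindent\emph{Step 4: conclusion.}
By Step 3, $\sum_i\xi_i$ increases by at least $1$ along every arrow. Hence $\psi=\phi+\frac1{a\lambda}\sum_i\xi_i$ is nondecreasing along arrows. Combining \eqref{eq:first}, \eqref{eq:phi}, \eqref{eq:cost} and $n/(a\lambda)=\lambda$,
$$
\alpha\mu(A)\le\beta\omega\lambda\,\mu(\partial A)+\max(\alpha,\beta)\,\lambda p.
$$
Divide by $\alpha$, add $\mu(S\setminus A)$ and use \eqref{eq:A}:
\begin{equation}\label{eq:S}
\mu(S)\le\Big(\max\big(1,\tfrac{\beta\omega}{\alpha}\big)+\max\big(1,\tfrac\beta\alpha\big)\Big)\,p\sqrt{n/a}.
\end{equation}
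Note that $g$ does not depend on $a$. Take $(\alpha,\beta)=(K,1)$. For $a=\max(1,\log K)$ we have $\omega\le K$, and \eqref{eq:S} is the first bound of the lemma. The function $-g$ is a best fit to $-f$ for the weights $(1,K)$. Applying \eqref{eq:S} to this pair with $a=1$, so that $\omega<1$, gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
\emph{Discretization.} Let $k\ge1$ and $\eta=1/k$. Finite unions of measurable boxes form an algebra that generates the product $\sigma$-field. So we can partition each $\XX_i$ into finitely many cells, and find a union $\YY'$ of the resulting boxes and a function $f'$ constant on each box, such that
$$F=(\YY\triangle\YY')\cup\{|f-f'|>\eta\}$$
has $\mu(F)\le\eta$. Let $\YY''$ be the union of the boxes $Q\subset\YY'$ with $\mu(F\cap Q)<\mu(Q)/2$. Then $\mu(\YY'\setminus\YY'')\le2\eta$ and $\mu(\XX\setminus\YY'')\le p+3\eta$.

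Let $Q,Q'\subset\YY''$ be boxes that differ only in their $i$-th cell. Couple $\mu(\cdot|Q)$ and $\mu(\cdot|Q')$ so that the two points share all other entries. With positive probability both points avoid $F$, and they are then $i$-neighbours in $\YY$. Hence $|f'(Q)-f'(Q')|\le c_i+2\eta$.

Apply Lemma~\ref{lem:finite} to $f'$ and $\YY''$ on the finite product formed by the cells of positive mass, with distance $c_i+2\eta$ between distinct cells of $\XX_i$. Call the resulting function $g_k$, and put
\begin{align*}
S_k&=(\YY''\cap\{f'>g_k\})\cup F\cup(\YY'\setminus\YY''),\\
T_k&=(\YY''\cap\{f'<g_k\})\cup F\cup(\YY'\setminus\YY'').
\end{align*}
Then $\sqrt a\,\mu(S_k)+\mu(T_k)/K\le4p\sqrt n+o(1)$ as $k\to\infty$, and
\begin{equation}\label{eq:approx}
f(x)-f(y)\le d_c(x,y)+(3n+2)/k\qquad\text{for all }x\in\YY\setminus S_k,\ y\in\YY\setminus T_k .
\end{equation}

\emph{Passage to the limit.} The sequence $(\indic_{S_k},\indic_{T_k})$ is bounded in $L^2(\mu)^2$. By weak compactness and Mazur's lemma, there are finite convex combinations $(\chi_k,\chi'_k)$ of the pairs $(\indic_{S_j},\indic_{T_j})$, $j\ge k$, that converge almost everywhere. Define $\chi=\limsup\chi_k$ and $\chi'=\limsup\chi'_k$ at every point. By dominated convergence,
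$$\sqrt a\int\chi\,d\mu+\frac1K\int\chi'\,d\mu\le4p\sqrt n.$$
Averaging over $\theta\in(0,1)$ shows that, for some $\theta$, the sets $S=\{\chi\ge\theta\}$ and $T=\{\chi'\ge1-\theta\}$ satisfy
\begin{equation}\label{eq:ST}
\sqrt a\,\mu(S)+\mu(T)/K\le4p\sqrt n .
\end{equation}
Suppose that $x,y\in\YY$ and $f(x)-f(y)>d_c(x,y)$. By \eqref{eq:approx}, $\indic_{S_j}(x)+\indic_{T_j}(y)\ge1$ for all large $j$. Hence $\chi(x)+\chi'(y)\ge1$, so $x\in S$ or $y\in T$. In other words,
\begin{equation}\label{eq:exact}
f(x)-f(y)\le d_c(x,y)\qquad\text{for all }x\in\YY\setminus S,\ y\in\YY\setminus T.
\end{equation}
Both $\YY\setminus S$ and $\YY\setminus T$ have positive measure, because $\mu(S)+\mu(T)\le4Kp\sqrt n<1-p$.

\emph{Extension.} By Lusin's theorem, $\YY\setminus T$ has a subset $R$ of the same measure that is a countable union of compact sets, on each of which $f$ is continuous. Let
$$g(x)=\inf_{y\in R}\{f(y)+d_c(x,y)\}.$$
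The infimum over each compact set is lower semicontinuous in $x$, so $g$ is Borel. We have $g\le f$ on $R$, and $g\ge f$ on $\YY\setminus S$ by \eqref{eq:exact}. In particular $g$ is finite at some point, and by the triangle inequality it is finite and $d_c$-Lipschitz on $\XX$. The proposition now follows from \eqref{eq:ST}.
\end{proof}

It remains to move the centre. The first part of the next lemma is standard. The second says that a small error in the centre has an even smaller cost in probability.

\begin{lemma}\label{lem:shift}
Let $G$ be a random variable with $\EE[e^{tG}]\le e^{t^2/2}$ for all $t\in\RR$.
\begin{itemize}
\item[(a)] If $F$ is an event with $\PP[F]\le r$, where $0<r\le1/2$, then $|\EE[G|F^c]|\le\delta(r)$.
\item[(b)] For all $s,\tau\ge0$ we have $\PP[G\ge s-\tau]\le e^{-s^2/2}+2\tau^{3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The assumption implies $\EE[G]=0$ and $\EE[G^2]\le1$.

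(a) We may assume $\PP[F]>0$. Jensen's inequality gives $e^{t\EE[G|F]}\le e^{t^2/2}/\PP[F]$ for all $t$, so $|\EE[G|F]|\le\sqrt{2\log(1/\PP[F])}$. Since $G$ is centred, $|\EE[G|F^c]|\le\delta(\PP[F])$, and $\delta$ is increasing on $(0,1/2]$.

(b) We may assume $\tau\le1$. If $s\le\tau$, the claim follows from $1-e^{-s^2/2}\le\tau^2/2$. Otherwise put $t=s-\tau$, $y=e^{t^2/2}$ and $\theta=\PP[G\ge t]$. Cantelli's inequality gives $\theta\le1/(1+t^2)$. The Cauchy--Schwarz inequality, applied to the covariance of $G$ and $\indic\{G<t\}$, then gives $\EE[G|G<t]\ge-\sqrt{\theta/(1-\theta)}\ge-1/t$. By Jensen's inequality,
$$
y\ge\EE[e^{tG}]\ge\theta y^2+\frac{1-\theta}{e}\ge\theta y^2+\frac{t^2}{e(1+t^2)} .
$$
With $z=t/y$ we also have $e^{-s^2/2}\ge1/y-\tau z-\tau^2/2$. Therefore
$$
\theta-e^{-s^2/2}\le\frac{\tau^2}2+\tau z-\frac{z^2}{e(1+t^2)}\le\frac{\tau^2}2+\min\Big(\tau z,\ \frac{e(1+t^2)\tau^2}{4}\Big).
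$$
Bound the minimum by the geometric mean, and use $(1+t^2)z=(t+t^3)e^{-t^2/2}\le2$. The right side is then at most $\tau^2/2+\sqrt{e/2}\,\tau^{3/2}\le2\tau^{3/2}$.
\end{proof}

Put $\sigma=\|c\|/2$. By Proposition~\ref{prop:mcd}, the lemma applies to $(g(X)-\EE[g(X)])/\sigma$ whenever $g$ has $c$-bounded differences on $\XX$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $q=p\sqrt n$ and $L=\log(1/q)$. Let $g_0$ be given by Proposition~\ref{prop:ext} with $K=1$, and let $\ZZ=\YY\cap\{f=g_0\}$. Then $\mu(\YY\setminus\ZZ)\le4q$ and $m=\EE[g_0(X)|X\in\ZZ]$.

If $q>e^{-6}$, the inequality is trivial for $C$ large enough. Otherwise let $g_1$ be given by Proposition~\ref{prop:ext} with $K=q^{-1/6}$, which is allowed because $r:=9Kq\le9e^{-5}<1/2$. Then $a=L/6$ and
$$
\mu(\YY\cap\{f>g_1\})\le4q\sqrt{6/L},\qquad \mu(g_0\ne g_1)\le p+4q+4Kq\le r .
$$
The functions $g_0$ and $g_1$ have the same conditional mean on $\{g_0=g_1\}$, so Lemma~\ref{lem:shift}(a) gives $|\EE[g_1(X)]-\EE[g_0(X)]|\le2\sigma\delta(r)$. It also gives $|\EE[g_0(X)]-m|\le\sigma\delta(r)$. By Lemma~\ref{lem:shift}(b) with $s=\epsilon/\sigma$ and $\tau=3\delta(r)$,
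\begin{align*}
\PP[f(X)-m\ge\epsilon]&\le p+4q\sqrt{6/L}+\PP[g_1(X)-m\ge\epsilon]\\
&\le p+4q\sqrt{6/L}+2(3\delta(r))^{3/2}+e^{-2\epsilon^2/\|c\|^2}.
\end{align*}
Since $r=9q^{5/6}$, we have $\delta(r)^{3/2}=O(q^{5/4}L^{3/4})=O(q/\sqrt L)$, with absolute constants. This proves the upper tail. For the lower tail, repeat the argument with $-f$ and $-g_0$, which leaves $\ZZ$ unchanged.
\end{proof}

To check comment (iii), let $M$ be a median of $f(X)$. Since $\mu(\XX\setminus\ZZ)\le5q\le1/6$, each of the events $g_0(X)\ge M$ and $g_0(X)\le M$ has probability at least $1/3$. Cantelli's inequality gives $|M-\EE[g_0(X)]|\le\sqrt2\,\sigma$, and so $|M-m|\le(\sqrt2+\delta(1/6))\sigma\le\|c\|$.

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Here \eqref{eq:exact} holds with $S=T=\emptyset$. The extension step above gives $g$ with $c$-bounded differences on $\XX$ and $g=f$ almost everywhere on $\YY$. By Lemma~\ref{lem:shift}(a), $|\EE[g(X)]-\EE[f(X)|X\in\YY]|\le\sigma\delta(p)$. Apply Lemma~\ref{lem:shift}(b) with $\tau=\delta(p)$, and add $\PP[f(X)\ne g(X)]\le p$.
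\end{proof}

\section{Examples}

We first show that the bounds have the right order, and then apply them in a setting where $f$ need not be Lipschitz on $\YY$.

\subsection{A Missing Layer of the Cube}\label{sec:opt}

For even $n\ge2$ let $\pi_n=\binom n{n/2}2^{-n}$. We use the standard estimates $(2n)^{-1/2}\le\pi_n\le(n+1)^{-1/2}$.

\paragraph{The additive term.}
Fix any even $n$ and any $p$ with $0<p\sqrt n\le1/30$, and put $L=\log(1/(p\sqrt n))$. Choose $u\ge0$ with $\cosh^n u=\pi_n/p$, and let the $X_i$ be Bernoulli with mean $1/(1+e^{2u})$. For $0\le j\le n/2$,
$$
\PP\big[|X|=n/2+j\big]=p\,e^{-2uj}\,\frac{\binom n{n/2+j}}{\binom n{n/2}} .
$$
Let $\YY=\{|x|\ne n/2\}$ and $f(x)=B\,\indic\{|x|\ge n/2\}$, with $B>0$. Then $\PP[X\notin\YY]=p$, and $f$ has $c$-bounded differences on $\YY$ for every $c$. The probability $P=\PP[f(X)=B]$ satisfies $p\le P\le p/\pi_n<1/2$.

Suppose that $L\le n$. From $1+u^2/2\le\cosh u\le e^{L/n}\le1+2L/n$ we get $u\le2\sqrt{L/n}$. For integers $0\le j\le\frac12\sqrt{n/L}$ we therefore have $e^{-2uj}\ge e^{-2}$, and also
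$$
\frac{\binom n{n/2+j}}{\binom n{n/2}}=\prod_{i=1}^j\Big(1-\frac{2i-1}{n/2+i}\Big)\ge1-\frac{2j^2}{n}\ge\frac12 .
$$
Summing over these $j$ gives $P\ge p\sqrt{n/L}/30$. For $L>n$ the same bound follows from $P\ge p$. In all cases
$$
P\ge\frac1{31}\Big(p+p\sqrt{n/L}\Big).
$$
Whatever centre $m$ is chosen, one of the two events $\pm(f(X)-m)\ge B/2$ has probability at least $P$. As $B\to\infty$ the exponential term vanishes. So the additive term of Proposition~\ref{prop:main} cannot be improved by more than a constant factor, even if one allows another centre, a smaller constant in the exponent, or a shift depending on $n$, $p$ and $c$.

\paragraph{The size of the modified set.}
Let $n\ge3$ be odd and $0<p\le\pi_{n-1}$. Let $X_1$ be Bernoulli with mean $p/\pi_{n-1}$, and let the other entries be fair bits. With $x'=(x_2,\dots,x_n)$, take $c=(1,0,\dots,0)$ and
$$
\XX\setminus\YY=\big\{x_1=1,\ |x'|=\tfrac{n-1}2\big\},\qquad f(x)=x_1\indic\big\{|x'|>\tfrac{n-1}2\big\}.
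$$
Then $\PP[X\notin\YY]=p$ and $f$ has $c$-bounded differences on $\YY$. A function $g$ with $c$-bounded differences on $\XX$ depends on $x_1$ only, so
$$
\mu(\YY\cap\{f\ne g\})\ge\frac{p}{\pi_{n-1}}\cdot\frac{1-\pi_{n-1}}2\ge\frac{p\sqrt n}4 .
$$

\subsection{Nonconvex Empirical Risk Minimization}

Let $\Theta\subset\RR^k$, and let the loss $\ell(z,\theta)\in[0,1]$ be $H$-Lipschitz in $\theta$. No convexity is assumed. Let $\hat\theta(x)$ be a measurable choice of minimizer of $R_x(\theta)=\frac1n\sum_i\ell(x_i,\theta)$. For $\kappa>0$, let $\YY$ be the set of samples whose minimum is isolated, in the sense that
$$
R_x(\theta)-R_x(\hat\theta(x))\ge\min\big(\kappa\|\theta-\hat\theta(x)\|^2,\ 3/n\big)\qquad\text{for all }\theta\in\Theta .
$$
Take neighbours $x,y\in\YY$ and put $\Delta=\|\hat\theta(x)-\hat\theta(y)\|$. Since $\hat\theta(y)$ minimizes $R_y$,
$$
\min(\kappa\Delta^2,3/n)\le(R_x-R_y)(\hat\theta(y))-(R_x-R_y)(\hat\theta(x))\le\frac2n\min(1,H\Delta).
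$$
Hence $\Delta\le2H/(\kappa n)$. For a unit vector $v$, the function $\langle v,\hat\theta\rangle$ thus has bounded differences $c_i=2H/(\kappa n)$ on $\YY$. By \eqref{eq:explicit}, if $5p\sqrt n<1$ there is a number $m_v$ with
$$
\PP\big[\pm(\langle v,\hat\theta(X)\rangle-m_v)\ge\epsilon\big]\le p+4p\sqrt n+\exp\left(-\frac{n\kappa^2\epsilon^2}{2H^2}\right).
$$
For fixed $\kappa$ and $H$, the estimator therefore concentrates at rate $n^{-1/2}$ as soon as $p=o(n^{-1/2})$.

This condition cannot be weakened to $p=O(n^{-1/2})$. Take fair bits, $\Theta=\{0,1\}$, $\ell(z,\theta)=|z-\theta|$ and $\kappa=H=1$. A sample lies outside $\YY$ only if $|x|$ is within $1$ of $n/2$, so $p=O(n^{-1/2})$. Yet $\hat\theta(X)$ is asymptotically a fair bit.

\section{Extension to products of metric spaces}\label{sec:metric}

\subsection{Statement}

The Hamming distance plays no special role in the argument. Give each $\XX_i$ a continuous pseudometric $d_i$, possibly unbounded, and let $d(x,y)=\sum_i d_i(x_i,y_i)$.

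\begin{definition}[separately Lipschitz]
A function $f$ is separately Lipschitz on $\YY$ if $|f(x)-f(y)|\le d_i(x_i,y_i)$ for every $i$ and all $i$-neighbours $x,y\in\YY$.
\end{definition}

\begin{proposition}\label{prop:metric}
Let $f$ be separately Lipschitz on $\YY$, and let $K$ and $a$ be as in Proposition~\ref{prop:ext}. There is a function $g$, $1$-Lipschitz on $(\XX,d)$, such that
$$
\sqrt a\;\mu(\YY\cap\{f>g\})+\frac1K\,\mu(\YY\cap\{f<g\})\le4p\sqrt n .
$$
\end{proposition}

\begin{corollary}\label{cor:metric}
Suppose that, for some $\sigma>0$, every $1$-Lipschitz function $g$ on $(\XX,d)$ is integrable and satisfies $\EE[e^{t(g(X)-\EE[g(X)])}]\le e^{t^2\sigma^2/2}$ for all $t$. Then Proposition~\ref{prop:main} holds for functions that are separately Lipschitz on $\YY$, and Proposition~\ref{prop:lip} holds for functions that are $1$-Lipschitz on $(\YY,d)$, both with exponential term $\exp(-\epsilon^2/(2\sigma^2))$.
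\end{corollary}

\begin{example}
Let $X$ be a standard Gaussian vector and $d_i(b,b')=c_i|b-b'|$. A $1$-Lipschitz function for $d$ is $\|c\|$-Lipschitz for the Euclidean distance. By Gaussian concentration, Corollary~\ref{cor:metric} applies with $\sigma=\|c\|$. The assumption on $f$ only concerns pairs of points of $\YY$ on a common axis-parallel line.
\end{example}

\subsection{Proof}

Only the discretization in the proof of Proposition~\ref{prop:ext} changes. By separability, we can refine the partition of each $\XX_i$ so that all cells have $d_i$-diameter at most $\eta$, apart from exceptional cells of total mass at most $\eta/n$. Add to $F$ every box with an exceptional cell. Then $\mu(F)\le2\eta$, and no such box lies in $\YY''$.

Choose a representative point in each cell. Define the distance between two distinct cells of $\XX_i$ as the $d_i$-distance between their representatives plus $4\eta$. The coupling argument shows that $f'$ satisfies the assumption of Lemma~\ref{lem:finite} on $\YY''$ for these distances. We obtain \eqref{eq:approx} with $d(x,y)+(7n+2)/k$ on the right. The passage to the limit and the extension are unchanged, with $d$ in place of $d_c$. This proves Proposition~\ref{prop:metric}.

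The proofs of Propositions~\ref{prop:main} and~\ref{prop:lip} use only the extension and Lemma~\ref{lem:shift}, applied to $(g(X)-\EE[g(X)])/\sigma$. They therefore also prove Corollary~\ref{cor:metric}.

\section{Conclusion}

Bounded differences on a set of probability $1-p$ force concentration with McDiarmid's exponent when $p\sqrt n$ is small, and need not force any concentration when $p\sqrt n$ is of order one. We have determined, up to constants, both the additive term in the tail bound and the size of the set on which the function must be changed. Two questions remain: what the best constants are, and whether $\ZZ$ can be chosen to depend on $\YY$ and $\mu$ alone, which would be useful in union bounds over many functions.

\end{document}
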